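# Exceptional sets for the reverse subgradient inequality of γ-paraconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $1<\gamma<2$. A continuous γ-paraconvex function on $\mathbb R^n$ has, at every point, an affine approximation from below with error $O(|h|^\gamma)$. We study the set of points where no such approximation from above exists. For $n=1$, the sets which occur are exactly the $G_\delta$ sets containing no compact Ahlfors regular set of dimension greater than $\gamma-1$. For $n\ge2$, this condition is necessary with the bound $n-2+\gamma$ and sufficient with the bound $n(\gamma-1)$. Neither bound can be improved, and products of subsets of the line are characterized completely. As an example, we obtain a γ-paraconvex function on $\mathbb R$ for which the two-sided estimate holds precisely at the badly approximable numbers.

**Keywords:** γ-paraconvex functions, subdifferentials, Ahlfors regular sets, γ-monotonicity.

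## 1. Introduction

Following Rolewicz (1979a;b), a function $f$ is called γ-paraconvex if, for some $C>0$,

$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)+C|x-y|^\gamma$$

for all $x,y$ and all $\lambda\in[0,1]$. Jourani (1996, Theorem 3.1) proved that, when $\gamma>1$, each Clarke subgradient $p$ of such a function at $x$ satisfies

$$f(x+h)\ge f(x)+\langle p,h\rangle-C'|h|^\gamma\quad\text{for all }h.$$

We ask where this inequality can be reversed. Call $x$ a *γ-smooth point* of $f$ if there are $p$ and $K$ such that

$$f(x+h)\le f(x)+\langle p,h\rangle+K|h|^\gamma\quad\text{for all small }h.$$

In Jourani's notation, this says that $\partial^{Loc}_{(\gamma,K)}(-f)(x)\neq\emptyset$. Let $N(f)$ be the set of points which are not γ-smooth. A set $E\subset\mathbb R^n$ is *exceptional* if $E=N(f)$ for some continuous γ-paraconvex $f:\mathbb R^n\to\mathbb R$.

For $\gamma=2$, the function $f$ differs from a convex one by a quadratic (Rolewicz, 1979a), so $N(f)$ is Lebesgue null by Alexandrov (1939). For $1<\gamma<2$ the analogous decomposition fails (Rolewicz, 1979b). The γ-smooth points are still dense, by the variational principle of Borwein and Preiss (1987). For the corresponding density problem for convex functions on Banach spaces, see Wang (2026). The smaller set where $f$ is not differentiable was studied by Alberti, Ambrosio and Cannarsa (1992). Particular series whose pointwise smoothness depends on rational approximation were analysed by Jaffard (1997).

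Our purpose is to determine the exceptional sets for $1<\gamma<2$, in the spirit of Zahorski's (1946) description of nondifferentiability sets. A nonempty compact set $F$ is *$s$-regular*, $s>0$, if it carries a Borel measure $\mu$ such that, for some $a\ge1$,

$$a^{-1}r^s\le\mu(B(x,r))\le ar^s,\qquad x\in F,\ 0<r\le1.$$

Such a set has Hausdorff dimension $s$. We put

$$d(E)=\sup\{s:\ E\text{ contains an }s\text{-regular set}\},\qquad\sup\emptyset=0.$$

Section 3 shows that exceptional sets satisfy $d(E)\le n-2+\gamma$. Sections 4–6 show that every $G_\delta$ set with $d(E)\le n(\gamma-1)$ is exceptional. The two bounds agree on the line, which gives the main result: **a set $E\subset\mathbb R$ is exceptional iff it is a $G_\delta$ set and $d(E)\le\gamma-1$.** In Section 7 we also characterize exceptional products and deduce that both bounds are optimal in every dimension.

Throughout, $1<\gamma<2$ and $\alpha=\gamma-1$. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for closed balls, $B=B(0,1)$, and $I(x,r)=x+[-r,r]^n$. The coordinate vectors are $e_1,\dots,e_n$, vol is Lebesgue measure, and

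$$\Delta_hf(x)=f(x+h)+f(x-h)-2f(x).$$

## 2. Some properties of γ-smooth points

Let $P(C)$ be the class of continuous functions $f:\mathbb R^n\to\mathbb R$ such that

$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)+C\lambda(1-\lambda)|x-y|^\gamma\tag{1}$$

for all $x,y$ and $\lambda\in[0,1]$. We use three facts from Jourani (1996, Propositions 2.1, 2.2 and Theorem 3.1). Every continuous γ-paraconvex function belongs to some $P(C)$. It is locally Lipschitz. Its Dini and Clarke subdifferentials coincide.

We denote this subdifferential by $\partial f(x)$. It is nonempty, compact and convex, and $\partial f_1(x)+\partial f_2(x)\subset\partial(f_1+f_2)(x)$.

For $f\in P(C)$ and $p\in\partial f(x)$ we have

$$-C|h|^\gamma\le f(x+h)-f(x)-\langle p,h\rangle\le\Delta_hf(x)+C|h|^\gamma .\tag{2}$$

The first inequality comes from (1) by letting the weight of $x+h$ tend to zero. The second is the first applied to $-h$. In particular $\Delta_hf\ge-2C|h|^\gamma$. Taking $|h|=1$ in (2), we also see that a function in $P(1)$ with values in $[0,1]$ is 2-Lipschitz.

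The class $P(C)$ is stable under translations, convex combinations, finite maxima and addition of affine functions. The sum of a uniformly convergent series of functions $f_j\in P(C_j)$, with $\sum C_j<\infty$, lies in $P(\sum C_j)$. The function $-|\cdot|^\gamma$ belongs to some $P(C)$, since its gradient is α-Hölder. Moreover, convexity and the parallelogram law give

$$0\le|x+h|^\gamma+|x-h|^\gamma-2|x|^\gamma\le2(|x|^2+|h|^2)^{\gamma/2}-2|x|^\gamma\le2|h|^\gamma.\tag{3}$$

We measure the failure of smoothness by

$$D_f(x)=\sup\{|h|^{-\gamma}\Delta_hf(z):\ 0<|h|\le1,\ |z-x|\le\sqrt n\,|h|\}.$$

The lower bound for second differences yields

$$D_{f+g}\ge D_f-2C\quad\text{for }g\in P(C).\tag{4}$$

**PROPOSITION 2.1** *For $f\in P(C)$ and $x\in\mathbb R^n$, the following conditions are equivalent:*

*i) $x$ is a γ-smooth point of $f$;*

*ii) $\sup_{0<|h|\le1}|h|^{-\gamma}\Delta_hf(x)<\infty$;*

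*iii) $f(x+h)=f(x)+\langle p,h\rangle+O(|h|^\gamma)$ as $h\to0$, for some $p$;*

*iv) $D_f(x)<\infty$.*

*Consequently $N(f)$ is a $G_\delta$ set.*

**Proof.** By continuity, the estimates in i) and iii) extend to any bounded set of vectors $h$, with a larger constant. Hence i) implies ii), and iii) implies iv). By (2), ii) implies iii). Clearly iii) implies i), and iv) implies ii). The last assertion holds because the supremum in ii) is lower semicontinuous in $x$. ■

Regular sets will be produced by the following standard construction.

**LEMMA 2.1** *Let $0<\beta<1$ and let $N\ge2$ be an integer. Starting from one closed cube, choose repeatedly in each cube $N$ closed subcubes with disjoint interiors and with side multiplied by $\beta$. Then the intersection $F$ of the unions of the successive generations is $s$-regular, with $s=\log N/\log(1/\beta)$.*

**Proof.** Let $\mu$ be the image on $F$ of the uniform probability on the branches of the construction. Let $x\in F$ and $\beta^{k+1}<r\le\beta^k$. The ball $B(x,r)$ meets a bounded number of cubes of generation $k$. It contains a cube of generation $k+k_0$, where $k_0$ is independent of $x$ and $k$. So $\mu(B(x,r))$ is comparable to $N^{-k}=\beta^{ks}$. ■

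## 3. Sets which must contain γ-smooth points

Put

$$\omega_f(x,r)=\min_{a\text{ affine}}\ \max_{I(x,r)}|f-a|.$$

Then $\Delta_hf(x)\le4\omega_f(x,r)$ whenever $|h|\le r$.

**LEMMA 3.1** *Let $f\in P(1)$, $r>0$ and $0<\beta\le1/(8n)$. Let $Y$ be a nonempty subset of $\beta r\mathbb Z^n\cap I(x,3r)$. Suppose that, for each $i$, the set $Y$ is covered by at most $\theta\,\mathrm{card}\,Y$ lines parallel to $e_i$. Then*

$$\frac1{\mathrm{card}\,Y}\sum_{y\in Y}\omega_f(y,8\beta r)\le c\,\big(\theta\beta\,\omega_f(x,8r)+r^\gamma\big),$$

*where $c$ depends only on $n$.*

**Proof.** We may assume $\theta\le1$. Define

$$g(y)=\sup\{f(z)+\langle p,y-z\rangle:\ z\in I(x,8r),\ p\in\partial f(z)\}.$$

This function is finite and convex. By (2), $0\le g-f\le256nr^\gamma$ on $I(x,8r)$. Subtracting one affine function from both $f$ and $g$, we may assume that

$$|g|\le A:=\omega_f(x,8r)+256nr^\gamma\quad\text{on }I(x,8r).$$

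The right partial derivatives $\partial_i^+g$ are then bounded in absolute value by $A/(2r)$ on $I(x,4r)$.

Put $t=8n\beta r\le r$. For $y\in Y$ we claim that

$$\omega_g(y,8\beta r)\le\frac1n\sum_{i=1}^n\Delta_{te_i}g(y).\tag{5}$$

Let $g_y\ge0$ be $g$ minus an affine function supporting it at $y$. For $h\in I(0,8\beta r)$, convexity gives

$$g_y(y+h)\le\frac1n\sum_ig_y(y+nh_ie_i)\le\frac1n\sum_i\big(g_y(y+te_i)+g_y(y-te_i)\big).$$

This proves (5).

Convexity also gives

$$\Delta_{te_i}g(y)\le t\big(\partial_i^+g(y+te_i)-\partial_i^+g(y-te_i)\big).$$

Consider the points $y\in Y$ on one line parallel to $e_i$. The half-open segments $(y-te_i,y+te_i]$ lie in $I(x,4r)$ and cover each point at most $16n$ times. Since $\partial_i^+g$ is nondecreasing on this line, the sum of $\Delta_{te_i}g(y)$ over these points is at most $16ntA/r=128n^2\beta A$.

Summing over the lines and using (5), we find that the mean of $\omega_g(y,8\beta r)$ over $Y$ is at most $128n^2\theta\beta A$. Replacing $g$ by $f$ adds at most $256nr^\gamma$. ■

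**THEOREM 3.1** *Let $f:\mathbb R^n\to\mathbb R$ be continuous and γ-paraconvex. Suppose that either*

*i) $F\subset\mathbb R^n$ is $s$-regular with $s>n-2+\gamma$, or*

*ii) $F=F^1\times\dots\times F^n$, where each $F^i\subset\mathbb R$ is $s_i$-regular with $s_i>\gamma-1$, and $s=\sum s_i$.*

*Then $d(F\setminus N(f))=s$. In particular $F$ contains γ-smooth points of $f$.*

**Proof.** In both cases $F$ is $s$-regular, so $d(F\setminus N(f))\le s$. We may assume $f\in P(1)$.

*Step 1: counting.* Let $0<\beta\le1/(8n)$ and $r_k=\beta^k$. Set

$$F_k=\{x\in r_k\mathbb Z^n:\ I(x,r_k)\cap F\ne\emptyset\},\qquad Y_k(x)=F_{k+1}\cap I(x,3r_k).$$

Let $x\in F_k$ and $x'\in F\cap I(x,r_k)$. The cubes $I(y,r_{k+1})$, $y\in Y_k(x)$, cover $F\cap B(x',r_k)$. Comparing measures, we get

$$\mathrm{card}\,Y_k(x)\ge c_1\beta^{-s},\tag{6}$$

with $c_1>0$ independent of $\beta$, $k$ and $x$.

In case i), $Y_k(x)$ is covered by at most $(7/\beta)^{n-1}$ lines in each coordinate direction. So Lemma 3.1 applies with $\theta=c_2\beta^{s-n+1}$.

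In case ii), $Y_k(x)$ is the product of the corresponding sets for the factors $F^i$. By (6) for these factors, Lemma 3.1 applies with $\theta=c_2\beta^{\min s_i}$.

Here $c_2$ is again independent of $\beta$, $k$ and $x$. In both cases $\theta\beta^{1-\gamma}\to0$ as $\beta\to0$.

*Step 2: induction.* Fix $\beta$ so small that $c\theta\beta\le\beta^\gamma/4$. Choose $x_0\in F_0$ and

$$K\ge\max\{\omega_f(x_0,8),\,4c\beta^{-\gamma}\}.$$

Call $x\in F_k$ *good* at level $k$ if $\omega_f(x,8r_k)\le Kr_k^\gamma$. The point $x_0$ is good at level $0$.

If $x$ is good at level $k$, Lemma 3.1 shows that the mean of $\omega_f(y,8r_{k+1})$ over $Y_k(x)$ is at most $Kr_{k+1}^\gamma/2$. So at least half of the points of $Y_k(x)$ are good at level $k+1$. Among them we can choose

$$N=\lceil c_1\beta^{-s}/(2\cdot16^n)\rceil$$

points which are congruent modulo $16r_{k+1}\mathbb Z^n$. Their cubes $I(y,8r_{k+1})$ have disjoint interiors and lie in $I(x,4r_k)$.

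*Step 3: the limit set.* For small $\beta$ we have $N\ge2$. Starting from $I(x_0,8)$, Lemma 2.1 gives a regular set $F'$ of dimension $\log N/\log(1/\beta)$.

Each $x\in F'$ is the limit of good points $x_k\in F_k$ with $x\in I(x_k,4r_k)$. Hence $x\in F$, and $\omega_f(x,r_k)\le Kr_k^\gamma$ for all $k$. It follows that

$$\Delta_hf(x)\le4K\beta^{-\gamma}|h|^\gamma\quad\text{for }|h|\le1.$$

By Proposition 2.1, $F'\subset F\setminus N(f)$. The dimension of $F'$ tends to $s$ as $\beta\to0$. ■

Taking a cube for $F$, we see that the γ-smooth points have Hausdorff dimension $n$ in every ball.

## 4. Distribution of mass on dyadic cubes

For the converse we must make use of the absence of regular subsets. We do this by means of a game. The idea of extracting an Ahlfors regular set from a winning strategy is taken from the work of Badziahin, Harrap, Nesharim and Simmons (2018) on Schmidt's game and its variants.

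We need Martin's theorem (Martin, 1975; see Kechris, 1995, Theorem 20.5). It states that in an infinite game of two players with perfect information, one of them has a winning strategy whenever the winning set is Borel. The set of moves may be arbitrary, and the plays carry the product of the discrete topologies.

Dyadic cubes are closed. The side of $Q$ is $\ell(Q)$, and $\mathrm{ch}(Q)$ is the family of its $2^n$ children.

**PROPOSITION 4.1** *Let $\sigma>0$ and $M\ge1$. Let $Q_0$ be a dyadic cube of side 1, and let $E$ be a Borel set with $d(E)\le\sigma$. Then there is a function $m\ge0$ on the dyadic subcubes of $Q_0$ such that*

$$m(Q_0)=0,\qquad\sum_{Q'\in\mathrm{ch}(Q)}m(Q')=m(Q)+\ell(Q)^\sigma,\tag{7}$$

*and each point of $E\cap Q_0$ lies in a cube $R$ with $m(R)\ge M\ell(R)^\sigma$.*

**Proof.** The game starts at $Q_0$ with mass $m_0=0$. Given $Q_k$ and $m_k$, Player I divides the mass $m_k+\ell(Q_k)^\sigma$ into nonnegative shares, one for each child of $Q_k$. Player II then chooses a child $Q_{k+1}$, and $m_{k+1}$ is its share. Player II wins if the common point of the cubes $Q_k$ belongs to $E$ and

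$$m_k<M\ell(Q_k)^\sigma\quad\text{for all }k.$$

This is a Borel condition.

Each subcube of $Q_0$ determines the moves of II which lead to it. A winning strategy for I therefore defines a function $m$ with the required properties. By Martin's theorem, it is enough to show that II has no winning strategy. Suppose that $\tau$ is one.

*Step 1: a tree of positions.* We build a tree $T$ of cubes with root $Q_0$. To each $Q\in T$ we attach one finite play which follows $\tau$ and ends at $Q$. Its final mass is denoted by $b(Q)$. Since $\tau$ is winning, $b(Q)<M\ell(Q)^\sigma$.

Suppose that the play for $Q$ has been chosen. For $Q'\in\mathrm{ch}(Q)$, consider the next moves of I to which $\tau$ replies with $Q'$. Let $t(Q')$ be the supremum of the shares of $Q'$ in these moves, or $0$ if there are none. Then

$$\sum_{Q'\in\mathrm{ch}(Q)}t(Q')\ge b(Q)+\ell(Q)^\sigma.$$

Indeed, otherwise I could give every child $Q'$ more than $t(Q')$, and the reply of $\tau$ would contradict the definition of $t$.

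Put into $T$ the children with $t(Q')>0$. For each of them, extend the play by a move to which $\tau$ replies with $Q'$ and which gives $Q'$ at least $t(Q')-2^{-n-1}\ell(Q)^\sigma$. We obtain

$$\sum_{Q'\in T\cap\mathrm{ch}(Q)}b(Q')\ \ge\ b(Q)+\tfrac12\ell(Q)^\sigma\ \ge\ \Big(1+\frac1{2M}\Big)b(Q).\tag{8}$$

Every infinite branch of $T$ comes from a play following $\tau$. So it shrinks to a point of $E$.

*Step 2: a regular subset.* By (8), the descendants in $T$ of any $Q\in T$, taken $j$ generations down, have total mass at least

$$\tfrac12\Big(1+\frac1{2M}\Big)^{j-1}\ell(Q)^\sigma.$$

Each of them has mass less than $M2^{-j\sigma}\ell(Q)^\sigma$. Fix $j$ with $(1+\frac1{2M})^{j-1}\ge2M$. Then every $Q\in T$ has at least $N=\lfloor2^{j\sigma}\rfloor+1$ such descendants.

Lemma 2.1, with $\beta=2^{-j}$, now gives a regular subset of $E$ of dimension $j^{-1}\log_2N>\sigma$. This contradicts $d(E)\le\sigma$. ■

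## 5. Functions with no γ-smooth point in a given set

We now realize the masses of Proposition 4.1 as volumes of subdifferentials.

We use the theorem of Brenier (1991) and McCann (1995) in the following form. For every compactly supported Borel probability $\nu$ on $\mathbb R^n$, there is a convex function on the open unit ball whose gradient carries the normalized Lebesgue measure to $\nu$.

**LEMMA 5.1** *Let $Q$ be a cube with centre $z_Q$ and side $\ell$. Let $(z_i)$ be an at most countable family of distinct points of $Q$, and let $w_i\ge0$ satisfy $\sum w_i\le1$. Then there is a function $\varphi_Q$ on $\mathbb R^n$ such that*

*i) $0\le\varphi_Q\le3n\ell^\gamma$, and $\varphi_Q=0$ outside $B(z_Q,2\sqrt n\,\ell)$;*

*ii) $\varphi_Q$ is $5\sqrt n\,\ell^\alpha$-Lipschitz, and $\varphi_Q+\ell^{\alpha-1}|\cdot-z_Q|^2$ is convex;*

*iii) $\mathrm{vol}\,\partial\varphi_Q(z_i)\ge w_i\ell^{n\alpha}\,\mathrm{vol}\,B$ for all $i$.*

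**Proof.** Choose a probability $\nu$ on $Q$ with $\nu(\{z_i\})\ge w_i$, and let $v$ be the corresponding convex function. Its gradient is essentially bounded, so $v$ is bounded. The function

$$u(x)=\sup_{|p|<1}\big(\langle p,x\rangle-v(p)\big)$$

is convex and 1-Lipschitz. If $\nabla v(p)=z_i$, the supremum for $x=z_i$ is attained at $p$, so $p\in\partial u(z_i)$. Hence $\mathrm{vol}\,\partial u(z_i)\ge w_i\,\mathrm{vol}\,B$. Put

$$\varphi_Q(x)=\ell^\alpha\max\{0,\ u(x)-u(z_Q)+2n\ell-|x-z_Q|^2/\ell\}.$$

With $t=|x-z_Q|/\ell$, the second entry lies between $\ell(2n-t-t^2)$ and $\ell(2n+t-t^2)$. It is therefore at most $3n\ell$, nonpositive for $t\ge2\sqrt n$, and positive on $Q$. This gives i).

On $B(z_Q,2\sqrt n\,\ell)$ the second entry is $(1+4\sqrt n)$-Lipschitz. After adding the quadratic in ii), we have a maximum of two convex functions. This gives ii).

Finally, $\partial\varphi_Q(z_i)$ is a translate of $\ell^\alpha\partial u(z_i)$, which gives iii). ■

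**LEMMA 5.2** *Let $\mathcal D$ be any family of dyadic subcubes of a unit dyadic cube. For each $Q\in\mathcal D$, let $\varphi_Q$ satisfy i) and ii) of Lemma 5.1. Then $f=\sum_{Q\in\mathcal D}\varphi_Q$ belongs to $P(C_0)$ and $0\le f\le C_0$, where $C_0$ depends only on $n$ and $\gamma$.*

**Proof.** By i), at each point at most $c_n$ functions of any one generation are nonzero. So the series converges uniformly, with a bound depending only on $n$ and $\gamma$.

Let $z=\lambda x+(1-\lambda)y$ and $t=|x-y|$. The number

$$\varphi_Q(z)-\lambda\varphi_Q(x)-(1-\lambda)\varphi_Q(y)$$

is nonpositive if $\varphi_Q(z)=0$. By ii), it is always at most

$$\lambda(1-\lambda)\min\{\ell(Q)^{\alpha-1}t^2,\ 10\sqrt n\,\ell(Q)^\alpha t\}.$$

The sum of these numbers is thus at most

$$c_n\lambda(1-\lambda)\Big(t^2\sum_{2^{-k}\ge t}2^{k(1-\alpha)}+10\sqrt n\,t\sum_{2^{-k}<t}2^{-k\alpha}\Big)\le C_0\lambda(1-\lambda)t^\gamma,$$

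because $0<\alpha<1$. ■

**THEOREM 5.1** *Let $E\subset\mathbb R^n$ be a Borel set with $d(E)\le n(\gamma-1)$. Then $E\subset N(f)$ for some bounded continuous γ-paraconvex function $f$.*

**Proof.** Put $\sigma=n\alpha$. Fix a unit dyadic cube $Q_0$ and $M\ge1$, and take $m$ from Proposition 4.1. Let $\mathcal R$ be the family of maximal cubes $R$ with $m(R)\ge M\ell(R)^\sigma$. These cubes cover $E\cap Q_0$, and their centres $z_R$ are distinct.

*Step 1: tracing the mass.* Consider the random descent through the dyadic cubes which passes from $Q$ to its child $Q'$ with probability

$$\frac{m(Q')}{m(Q)+\ell(Q)^\sigma}.$$

For $R\subsetneq Q$, let $\pi(Q,R)$ be the probability of reaching $R$ from $Q$. A descent meets at most one member of $\mathcal R$, so

$$\sum_{R\in\mathcal R,\ R\subsetneq Q}\pi(Q,R)\le1.$$

Induction on the generation of $R$, starting from $m(Q_0)=0$, gives

$$m(R)=\sum_{R\subsetneq Q\subset Q_0}\ell(Q)^\sigma\pi(Q,R).\tag{9}$$

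*Step 2: a function for $Q_0$ and $M$.* For each dyadic $Q\subset Q_0$, apply Lemma 5.1 to the points $z_R$ and the weights $\pi(Q,R)$, where $R\in\mathcal R$ and $R\subsetneq Q$. Put $g=\sum_Q\varphi_Q$. By Lemma 5.2, $g\in P(C_0)$ and $0\le g\le C_0$.

Fix $R\in\mathcal R$. The sum of those $\varphi_Q$ for which $Q$ does not strictly contain $R$ also belongs to $P(C_0)$. It therefore has a subgradient at $z_R$. Hence $\partial g(z_R)$ contains a translate of the finite Minkowski sum

$$\sum_{R\subsetneq Q\subset Q_0}\partial\varphi_Q(z_R).$$

By the Brunn–Minkowski inequality, the volume of a sum of nonempty compact convex sets is at least the sum of their volumes. Together with Lemma 5.1 iii) and (9), this gives

$$\mathrm{vol}\,\partial g(z_R)\ge m(R)\,\mathrm{vol}\,B\ge M\ell(R)^{n\alpha}\,\mathrm{vol}\,B.$$

So there are $p,q\in\partial g(z_R)$ with $|p-q|\ge M^{1/n}\ell(R)^\alpha$. Take $h=\ell(R)(p-q)/|p-q|$. By (2),

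$$\Delta_hg(z_R)\ge\langle p-q,h\rangle-2C_0|h|^\gamma\ge(M^{1/n}-2C_0)|h|^\gamma.$$

Every $x\in R$ satisfies $|z_R-x|\le\sqrt n\,|h|$. Thus

$$D_g\ge M^{1/n}-2C_0\quad\text{on }E\cap Q_0.$$

*Step 3: summation.* Choose a sequence $(Q^j)_{j\ge1}$ in which every unit dyadic cube occurs infinitely often. Let $g_j$ be the function of Step 2 for $Q^j$ and $M=4^{jn}$. Then $f=\sum2^{-j}g_j$ is bounded and belongs to $P(C_0)$. By (4),

$$D_f\ge2^j-4C_0\quad\text{on }E\cap Q^j.$$

Hence $D_f=\infty$ on $E$, and Proposition 2.1 completes the proof. ■

## 6. Subsets of exceptional sets

The function just constructed may fail to be γ-smooth at points outside $E$. To remove these points we first localize it and then smooth it.

**LEMMA 6.1** *Let $f\in P(1)$ with $0\le f\le1$, and let $U$ be open. Then there is $f_U\in P(1)$ with $0\le f_U\le1$ such that*

$$N(f)\cap U\subset N(f_U),\qquad f_U\le|\cdot-x|^\gamma\ \text{ for every }x\notin U.$$

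**Proof.** Cover $U$ by countably many balls $B(z_j,r_j)$ with $B(z_j,4r_j)\subset U$. Put

$$\psi_j=\max\{0,\ f+2-r_j^{-\gamma}|\cdot-z_j|^\gamma\}.$$

Then $\psi_j\in P(C_j)$ for some $C_j$, $0\le\psi_j\le3$, and $\psi_j$ vanishes outside $B(z_j,3r_j)$. So $\psi_j\le3r_j^{-\gamma}|\cdot-x|^\gamma$ for $x\notin U$.

Near $B(z_j,r_j)$, the function $\psi_j$ equals the second entry of the maximum. By (3) and Proposition 2.1,

$$N(f)\cap B(z_j,r_j)\subset N(\psi_j).$$

Choose $\varepsilon_j>0$ with $\sum\varepsilon_j(3+3r_j^{-\gamma}+C_j)\le1$, and put $f_U=\sum\varepsilon_j\psi_j$. The bounds follow from this choice, and the inclusion follows from (4). ■

The smoothing is done by insertion below a paraconcave majorant, in the spirit of Kryštof's (2018) version of Ilmanen's lemma. We need it to preserve the paraconvexity constant and to keep $D$ large on all of $N(f)$.

**LEMMA 6.2** *Let $f\in P(1)$ with $0\le f\le1$, and let $L\ge2$. Then there is a $C^1$ function $\tilde f\in P(1)$ with $f\le\tilde f\le1$ such that*

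*i) $\Delta_h\tilde f\le(4L+6)|h|^\gamma$ for all $h$;*

*ii) if $f\le|\cdot-x|^\gamma$ for some $x$, then $\tilde f\le|\cdot-x|^\gamma$;*

*iii) $D_{\tilde f}>L$ on $N(f)$.*

**Proof.** Put $M=2L+3$. Let $\mathcal A$ be the family of all majorants of $f$ of the form

$$q=a+b|\cdot-z|^\gamma,\qquad a\text{ affine},\quad0\le b\le M,\quad z\in\mathbb R^n.$$

It contains the constant $1$. Define

$$\tilde f=\sup\{v\in P(1):\ v\le q\text{ for all }q\in\mathcal A\}.$$

Then $f\le\tilde f\le1$, and ii) holds. Replacing each $v$ by $\max\{v,f\}$, we see that $\tilde f$ is a supremum of 2-Lipschitz functions satisfying (1) with $C=1$. So $\tilde f\in P(1)$.

For fixed $h$, the function

$$\tfrac12\big(\tilde f(\cdot+h)+\tilde f(\cdot-h)\big)-M|h|^\gamma$$

belongs to $P(1)$. By (3), it lies below every $q\in\mathcal A$. Hence it lies below $\tilde f$, which is i). By i) and (2), $\tilde f$ has a first-order expansion with remainder $O(|h|^\gamma)$, uniformly in the base point. Thus $\tilde f$ is of class $C^1$.

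To prove iii), suppose that $x\in N(f)$ and $D_{\tilde f}(x)\le L$. Then $\Delta_h\tilde f(x)\le L|h|^\gamma$ for all $h$; for $|h|>1$ this holds because $0\le\tilde f\le1$. Put

$$p=\nabla\tilde f(x),\qquad\delta=\tilde f(x)-f(x),\qquad w(h)=f(x+h)-f(x)-\langle p,h\rangle.$$

From (2) and $f\le\tilde f$ we get

$$w(h)\le\delta+(L+1)|h|^\gamma\quad\text{for all }h.$$

Since $x\in N(f)$, this forces $\delta>0$. Now $w\in P(1)$ and $w(0)=0$, so

$$w(h)\le\tfrac12w(2h)+\tfrac14|2h|^\gamma\le\tfrac12\delta+M|h|^\gamma.$$

Therefore $f(x)+\delta/2+\langle p,\cdot-x\rangle+M|\cdot-x|^\gamma$ belongs to $\mathcal A$. It follows that $\tilde f(x)\le f(x)+\delta/2$, a contradiction. ■

**THEOREM 6.1** *Let $f:\mathbb R^n\to\mathbb R$ be bounded, continuous and γ-paraconvex, and let $E$ be a $G_\delta$ subset of $N(f)$. Then $E=N(g)$ for some bounded Lipschitz γ-paraconvex function $g$ of class $C^1$.*

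**Proof.** We may assume that $f\in P(1)$ and $0\le f\le1$. Write $E=\bigcap_{k\ge1}U_k$ with decreasing open sets $U_k$. Let $g_k$ be obtained from $f_{U_k}$ by Lemma 6.2 with $L=4^k$, and put

$$g=\sum_{k\ge1}2^{-k}g_k.$$

Then $g\in P(1)$ and $0\le g\le1$. Since $|\nabla g_k|\le2$, the function $g$ is Lipschitz and of class $C^1$.

If $x\in E$, then $x\in N(f_{U_k})$ for all $k$. By Lemma 6.2 iii) and (4), $D_g(x)\ge2^k-2$ for all $k$. So $x\in N(g)$.

If $x\notin E$, then $x\notin U_k$ for all large $k$. For these $k$ we have $0\le g_k\le|\cdot-x|^\gamma$, and hence $\Delta_hg_k(x)\le2|h|^\gamma$. The finitely many remaining terms are controlled by Lemma 6.2 i). By Proposition 2.1, $x\notin N(g)$. ■

## 7. Characterization of exceptional sets

We can now combine the preceding results.

**THEOREM 7.1** *Let $1<\gamma<2$ and $E\subset\mathbb R^n$.*

*i) If $E$ is exceptional, then $E$ is a $G_\delta$ set and $d(E)\le n-2+\gamma$.*

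*ii) If $E$ is a $G_\delta$ set and $d(E)\le n(\gamma-1)$, then $E$ is exceptional.*

*iii) A product $E_1\times\dots\times E_n$ of $G_\delta$ subsets of $\mathbb R$ is exceptional iff $\min_id(E_i)\le\gamma-1$.*

*In particular, a set $E\subset\mathbb R$ is exceptional iff it is a $G_\delta$ set containing no $s$-regular set with $s>\gamma-1$. In ii) and iii), the function can be chosen bounded, Lipschitz and of class $C^1$.*

**Proof.** Assertion i) follows from Proposition 2.1 and Theorem 3.1 i). Assertion ii) follows from Theorems 5.1 and 6.1.

For iii), suppose first that $d(E_i)>\gamma-1$ for all $i$. By Theorem 3.1 ii), the product is contained in no set $N(f)$.

Suppose next that $d(E_i)\le\gamma-1$ for some $i$. By ii) on the line, $E_i=N(f_0)$ for a bounded continuous γ-paraconvex function $f_0$. The function $f(x)=f_0(x_i)$ has the same properties on $\mathbb R^n$, and $N(f)$ contains the product. Now apply Theorem 6.1. ■

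For $n\ge2$ the bounds in i) and ii) differ. Both are optimal, and between them the value of $d(E)$ does not decide the question.

**COROLLARY 7.1** *Let $n\ge2$ and $n(\gamma-1)<s\le n-2+\gamma$. Then there is an exceptional $s$-regular set in $\mathbb R^n$. There is also an $s$-regular set which is contained in no exceptional set.*

**Proof.** For $0<t\le1$, let $F_t\subset\mathbb R$ be a $t$-regular set, for instance a self-similar Cantor set or an interval. By Theorem 7.1 iii), the $s$-regular set

$$F_\alpha\times\big(F_{(s-\alpha)/(n-1)}\big)^{n-1}$$

is exceptional. By Theorem 3.1 ii), the set $(F_{s/n})^n$ has the second property. ■

We do not obtain a description of all exceptional sets in this intermediate range.

On the line, the theorem can be stated in terms of γ-monotonicity. A function $A:\mathbb R\to\mathbb R$ is γ-monotone if, for some $C$,

$$(A(x)-A(y))(x-y)\ge-C|x-y|^\gamma\quad\text{for all }x,y.$$

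**COROLLARY 7.2** *For $E\subset\mathbb R$, the following conditions are equivalent:*

*i) there is a continuous γ-monotone function $A$ such that*

$$E=\Big\{x:\ \limsup_{y\to x}\frac{|A(y)-A(x)|}{|y-x|^{\gamma-1}}=\infty\Big\};$$

*ii) $E$ is a $G_\delta$ set and $d(E)\le\gamma-1$.*

**Proof.** By Jourani (1996, Corollary 7.1), a $C^1$ function $f$ is γ-paraconvex iff $A=f'$ is γ-monotone. So it suffices to identify the displayed set with $N(f)$.

If the upper limit at $x$ is finite, integration shows that $x$ is γ-smooth. Conversely, let $x$ be γ-smooth and let $h=\pm|y-x|$. By (2) at $y$ and Proposition 2.1 iii) at $x$,

$$(A(y)-A(x))h\le f(y+h)-f(y)-A(x)h+C|h|^\gamma=O(|y-x|^\gamma).$$

So the upper limit is finite. ■

Recall that $x\in\mathbb R$ is badly approximable if $\inf q^2|x-p/q|>0$, the infimum being taken over all integers $p$ and $q\ge1$.

**COROLLARY 7.3** *For each $\gamma\in(1,2)$ there is a γ-paraconvex function of class $C^1$ on $\mathbb R$ whose γ-smooth points are exactly the badly approximable numbers.*

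**Proof.** The remaining numbers form a $G_\delta$ set. By Theorem 7.1, it is enough to know that every regular set $F\subset\mathbb R$ contains a badly approximable number. We include the usual argument, which goes back to Schmidt (1966).

By regularity, there is $\beta\in(0,1/2)$ with the following property. For $x\in F$ and $0<r\le1$, the set $F\cap I(x,r/2)$ contains two points more than $4\beta r$ apart.

Start from any $x_0\in F$. Given $x_k$, the interval $I(x_k,2\beta^k)$ contains at most one rational $p/q$ with $4q^2<\beta^{-k}$. Choose $x_{k+1}\in F\cap I(x_k,\beta^k/2)$ at distance more than $2\beta^{k+1}$ from this rational, if there is one.

The intervals $I(x_k,\beta^k)$ decrease to a point $x\in F$. It satisfies $|x-p/q|\ge\beta^{k+1}$ whenever $4q^2<\beta^{-k}$. Taking the least such $k$ gives $|x-p/q|\ge\beta^2/(4q^2)$. ■

**REMARK 7.1** For a convex function $f$ on $\mathbb R$, the measure $f''$ has infinite upper α-density at every point of $N(f)$. So $N(f)$ has zero α-dimensional Hausdorff measure (see Rogers and Taylor, 1961). This remains true after adding to $f$ a function with α-Hölder derivative.

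No such restriction holds for γ-paraconvex functions. The exceptional set of Corollary 7.3 has full Lebesgue measure. By contrast, Theorem 7.1 shows that the middle-thirds Cantor set, although null, is exceptional iff $\gamma\ge1+\log2/\log3$.
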